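# Empirical Coordination with Channel Feedback against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a known memoryless source and channel, Le Treust characterized the empirical distributions that a strictly causal encoder with feedback and a non-causal decoder can implement. We solve the problem when the source and the channel are driven by an adversary who knows the code and adapts to the whole past. Alphabets are finite and codes are deterministic. We assume that there are two inputs the adversary cannot confuse, or else that a reliable message of vanishing rate is available. For every continuous objective, the optimal guarantee is the infimum of the values of a sequence of finite-dimensional games. In these games the adversary announces the current statistics, and the encoder refines its description of the past. The converse is exponentially strong. For quasi-concave objectives, memoryless adversaries are the worst and no auxiliary random variable is needed. Both properties fail in general, as we show by solving two binary examples exactly.

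## I. Introduction

Feedback tells an encoder what the channel has done. In empirical coordination [1], [2], this lets it correlate the decoder's action $V$ with the channel output $Y$, as well as with the source $U$ and the input $X$. Le Treust [3] proved that, with a strictly causal encoder, the achievable distributions are described by

$$I(U;V|X,Y)\le I(X;Y).\tag{1}$$

The auxiliary random variable needed without feedback [4] disappears. Related results cover state estimation [5], state leakage [6] and Markov channels [7]. In all of them, the statistics are fixed and known. The agents of a decentralized network, however, face other agents who react to them. They need to know what they can guarantee.

Adversarial models have been studied for particular tasks. Shannon [8] and Ahlswede [9] treated message transmission with feedback. Later work added lossless recovery of a state [10], adaptation of the input distribution [11] and a general game-theoretic formalism [12]. Additive distortion criteria appear in the source coding game [13] and in transmission under jamming [14], [15]. In game theory, Blackwell [16] and Vieille [17] determined which sets an average vector payoff can be steered to, for convex and for general sets respectively. Their player has no communication constraint.

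In this article, an adaptive adversary controls the source and the channel of [3], and the objective is any continuous function of the empirical distribution. To our knowledge, this problem has not been solved before. Non-convex objectives matter here. For instance, the requirement "the distortion is small unless the jammer exhausts its budget" defines a non-convex set.

The encoder faces two uncertainties: it knows neither the current statistics nor the future ones. We prove that the first costs nothing, provided that two inputs are distinguishable or that a message of vanishing rate is available. The second has a cost, because the encoder must describe the past before knowing which description will be useful. We determine this cost exactly, and we show that it is zero for quasi-concave objectives.

Sec. II defines the model and Sec. III states the characterization. Sec. IV compares it with [3] and treats causal encoding. Sec. V solves two examples and Sec. VI concludes. The proofs of the theorems are in the Appendix.

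## II. System model

The sets $\mathcal X,\mathcal U,\mathcal Y,\mathcal V$ are finite, and $N=|\mathcal X||\mathcal U||\mathcal Y|$. We write $\Delta(\cdot)$ for a set of probability distributions and $h$ for the binary entropy, with $h^{-1}$ taking values in $[0,1/2]$. Logarithms are in base 2. Distances between distributions are in total variation.

For each input $x$, a nonempty compact convex set $\mathbb T_x\subset\Delta(\mathcal U\times\mathcal Y)$ is given. Let $\mathbb T$ be the set of kernels $q(u,y|x)$ with $q(\cdot|x)\in\mathbb T_x$ for all $x$. The model of [3] is the case $\mathbb T=\{\mathcal P(u)\mathcal T(y|x)\}$. If each $\mathbb T_x$ is a face of the simplex, the adversary can pick individual sequences.

**Definition II.1.** A code of length $n$ consists of deterministic functions

$$f_i:\mathcal U^{i-1}\times\mathcal Y^{i-1}\to\mathcal X\quad(1\le i\le n),\qquad g:\mathcal Y^n\to\mathcal V^n.$$

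A strategy of the adversary selects in slot $i$ a distribution in $\mathbb T_{X_i}$, from which $(U_i,Y_i)$ is drawn. The selection may depend on the code and on the whole past. The empirical distribution of $(X^n,U^n,Y^n,V^n)$ is denoted by $Q^n$.

A code *with a terminal message of rate $\rho$* also gives the decoder a function $M$ of $(U^n,Y^n)$ taking at most $2^{n\rho}$ values. Codes have no terminal message unless we say so.

The objective is a continuous function $\Psi:\Delta(\mathcal X\times\mathcal U\times\mathcal Y\times\mathcal V)\to\mathbb R$, with modulus of continuity $\omega$.

**Definition II.2.** A level $\psi$ is achievable if, for every $\varepsilon>0$ and all large $n$, some code satisfies

$$\Pr\big(\Psi(Q^n)<\psi-\varepsilon\big)\le\varepsilon$$

against every strategy. A nonempty closed set $\mathcal C$ of distributions is achievable if the level $0$ is achievable for $\Psi=-\mathrm{dist}(\cdot,\mathcal C)$.

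We use the classical distinguishability condition of [18].

**Condition (D).** There are inputs $x_0,x_1$ such that no element of $\mathbb T_{x_0}$ has the same $Y$-marginal as an element of $\mathbb T_{x_1}$.

For a known channel, (D) says that the capacity is positive.

## III. Characterization of achievable levels

The characterization uses a game in which the players choose single-letter distributions. We call the encoder and the decoder *the team*.

**Definition III.1 (Game $\Gamma_B$).** Let $B\ge1$. The auxiliary variables $W_1,\dots,W_{B-1}$ take values in a set of size $|\mathcal V|+(4|\mathcal U|B^2+1)^{|\mathcal U|}$, and $W_B=V$. Write $W^b=(W_1,\dots,W_b)$. After stage $b$, the position consists of $b$ distributions $Q_1,\dots,Q_b$ of $(X,U,Y,W^b)$. Stage $b$ is played as follows.

- The adversary announces $q_b\in\mathbb T$.
- The team chooses $p_b\in\Delta(\mathcal X)$ and opens a new distribution $Q_b=p_b\otimes q_b$, under which $W^{b-1}$ is constant.
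- For each $a\le b$, the team extends $Q_a$ by a kernel $r_{a,b}(w_b|x,u,y,w^{b-1})$.

Let $I_a$ denote mutual information under $Q_a$, and put

$$R_b=\sum_{a\le b}I_a(U;W_b|X,Y,W^{b-1}),\qquad C_b=I_b(X;Y).$$

The team's move is legal if

$$R_b\le C_b+1/B.\tag{2}$$

The outcome is $\bar Q=\frac1B\sum_aQ_a(x,u,y,v)$. The value, with suprema over legal moves, is

$$\psi_B=\inf_{q_1}\ \sup_{p_1,\,r_{\cdot,1}}\ \cdots\ \inf_{q_B}\ \sup_{p_B,\,r_{\cdot,B}}\ \Psi(\bar Q).\tag{3}$$

One may think of $Q_a$ as the statistics of the $a$-th period of time. Constraint (2) lets the team spend the current channel rate on successive refinement [19] of any period so far.

**Theorem III.2 (Arbitrary continuous objective).** Let $\psi^\star=\inf_B\psi_B$. For every $\varepsilon>0$ there is $c>0$ such that items 1) and 2) hold for all large $n$.

1) Against every code, even one with a terminal message of rate $c$, some strategy gives
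$$\Pr\big(\Psi(Q^n)>\psi^\star+\varepsilon\big)\le2^{-cn}.$$

2) Under (D), some code satisfies
$$\Pr\big(\Psi(Q^n)<\psi^\star-\varepsilon\big)\le2^{-cn}$$
against every strategy. Without (D), this holds for a code with a terminal message of rate $\varepsilon$.

3) Under (D), there is a constant $K$, depending only on the alphabets and on $\mathbb T$, such that for every $B$
$$0\le\psi_B-\psi^\star\le\omega\big(KB^{-1/(2N+9)}\big).$$

Under (D), $\psi^\star$ is therefore the largest achievable level. The proof is in Appendices A and B. The formula involves infinitely many finite-dimensional problems, and item 3) bounds the error made by stopping at any one of them.

For sets, the theorem gives a dichotomy under (D). Either a closed set is achievable, or the adversary can keep $Q^n$ at a fixed distance from it, against any code, with probability exponentially close to one.

For $q\in\mathbb T$, let $\mathcal A(q)$ be the set of distributions $p(x)q(u,y|x)r(v|x,u,y)$ that satisfy (1).

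**Theorem III.3 (Quasi-concave objective).**

1) If $\Psi$ is continuous and quasi-concave, then
$$\psi^\star=\inf_{q\in\mathbb T}\ \max_{Q\in\mathcal A(q)}\Psi(Q).\tag{4}$$

2) Under (D), a nonempty closed convex set is achievable if and only if it meets $\mathcal A(q)$ for every $q\in\mathbb T$.

The proof is in Appendix C. Item 2) has the form of Blackwell's criterion [16], with the team's replies restricted by (1).

## IV. Feedback replaces knowledge of the current statistics

In the coding problem, the adversary acts after seeing the input and may change its behavior in every slot. In $\Gamma_B$, it moves first and reveals its move. Theorem III.2 says that the two situations have the same limiting value. For quasi-concave objectives, Theorem III.3 adds that the adversary may as well reveal one kernel and keep it forever.

**Known statistics.** Take $\mathbb T$ and $\mathcal C$ to be singletons. Theorem III.3 gives back the strictly causal theorem of [3] for channels of positive capacity.

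**Causal encoding.** Suppose that the adversary selects the distribution of $U_i$ in a compact convex set $\mathbb P$. The encoder then sends $X_i=f_i(U^i,Y^{i-1})$, and the adversary selects the distribution of $Y_i$ in a compact convex set $\mathbb T_{X_i,U_i}$.

Before slot $i$, the adversary knows the map $f_i(U^{i-1},\cdot,Y^{i-1})\in\mathcal X^{\mathcal U}$. This is thus the model of Sec. II with inputs $\varphi\in\mathcal X^{\mathcal U}$ and compact convex sets

$$\mathbb T_\varphi=\{P(u)T_u(y):P\in\mathbb P,\ T_u\in\mathbb T_{\varphi(u),u}\}.$$

The empirical distribution of $(X,U,Y,V)$ is a linear image of that of $(\varphi,U,Y,V)$. Both theorems apply, with (D) required of two maps $\varphi$. In (1), the random map plays the role of the auxiliary variable in the causal theorem of [3].

**Role of (D).** Condition (D) and the terminal message cannot both be dropped. Let $|\mathcal Y|=1$, let the adversary choose a binary source freely, and let $\Psi(Q)=Q(U=V)$. A deterministic decoder outputs a fixed sequence, so the adversary obtains $\Psi=0$. Formula (4) gives $1/2$.

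## V. Examples: binary sources and channels

### A. Auxiliary random variables come back

The source $U=(U^{(1)},U^{(2)})$ is a pair of independent fair bits. The input $X$ and the action $V$ are binary. The output is $Y=(X,S)$, where the adversary chooses the distribution of $S\in\{1,2\}$, independently of the current $U$. The decoder must reproduce the component named by the majority of the $S_i$:

$$\mathcal C=\bigcup_{j=1,2}\big\{Q:\ Q(S=j)\ge\tfrac12,\ \ Q(V\ne U^{(j)})\le d\big\}.$$

**Proposition V.1.** This set is achievable if and only if $d\ge d^\star=h^{-1}(1/2)\approx0.11$.

*Proof.* Condition (D) holds, so we work in $\Gamma_B$. Let $d\ge d^\star$. The team uses uniform inputs. At stage $a<B$, it describes each bit of $Q_a$ with distortion $d^\star$, at total rate $1$. At stage $B$ the majority $j$ is known. The team copies the description of $U^{(j)}$ into $V$ at no cost, and sets $V=U^{(j)}$ under $Q_B$. Hence $\psi_B=0$ for all $B$.

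Let $d<d^\star$. The adversary announces a uniform $S$ for $B-1$ stages. The two bits are independent given $(X,Y)$, so (2) yields an index $j$ with

$$\sum_{a<B}I_a(U^{(j)};W^{B-1}|X,Y)\le B/2.$$

The adversary then announces $S=j$. Since $R_B\le2$, we get $\sum_aI_a(U^{(j)};V)\le B/2+2$. Fano's inequality and the concavity of $h$ give

$$\bar Q(V\ne U^{(j)})\ge h^{-1}(1/2-2/B)>d$$

for large $B$. The other index has frequency $1/2-1/(2B)$. Thus $\psi_B<0$. ∎

The threshold lies strictly between the two answers suggested by (1).

- If all announcements were known in advance, the team would reach $d=0$ while satisfying (1) at every stage. In particular, $d=0$ is achievable for every fixed kernel.
- If the team must fix $V$ under $Q_a$ at stage $a$, then $Q_a(V\ne U^{(1)})+Q_a(V\ne U^{(2)})\ge1/2$. A last-stage choice of $j$ forces distortion at least $(1-1/B)/4$.

The intermediate variables in (3) are therefore necessary.

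### B. A jammer with a budget

The source is i.i.d. Bernoulli$(p)$ with $0<p<1/2$, and $X,Y,V$ are binary. In each slot, the adversary chooses a crossover probability in $[0,\bar e]$, where $\bar e<1/2$. The flip is independent of the current source symbol.

Let $\delta(R)=h^{-1}([h(p)-R]^+)$ be the distortion-rate function. Then $d_0(e)=\delta(1-h(e))$ is the optimal distortion for memoryless noise of level $e$. Let $\hat d_0$ be the least concave majorant of $d_0$ on $[0,\bar e]$. For a budget $0<\tau<\bar e$, consider

$$\mathcal C=\{Q:Q(X\ne Y)\ge\tau\}\cup\{Q:Q(U\ne V)\le d\}.$$

**Proposition V.2.** This set is achievable if and only if $d\ge\hat d_0(\tau)$.

*Proof.* Condition (D) holds. With a uniform input, a stage with flip frequency $e$ has $C_b\ge1-h(e)$, so it supports distortion $d_0(e)$. Since $\hat d_0$ is concave and nondecreasing, the outcome lies in $\mathcal C$ whenever $d\ge\hat d_0(\tau)$.

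If $d<\hat d_0(\tau)$, choose $e_1\le e_2$ and positive rational weights with $\alpha_1+\alpha_2=1$ such that

$$\sum_j\alpha_je_j<\tau,\qquad\sum_j\alpha_jd_0(e_j)>d.$$

The adversary announces $e_1$ for the first $\alpha_1B$ stages and $e_2$ afterwards. Put $c_j=1-h(e_j)+1/B$, and let $\rho_j$ be the average of $I_a(U;V|X,Y)$ over phase $j$. A distribution cannot be refined before it is opened, so (2) gives

$$\rho_2\le c_2,\qquad\sum_j\alpha_j\rho_j\le\sum_j\alpha_jc_j.$$

The convex function $\delta$ has supporting slopes $-\lambda_j$ at $c_j$, with $0\le\lambda_1\le\lambda_2$. The two inequalities imply $\sum_j\alpha_j\lambda_j(\rho_j-c_j)\le0$. The distortion is therefore at least

$$\sum_j\alpha_j\delta(\rho_j)\ge\sum_j\alpha_j\delta(c_j),$$

which exceeds $d$ for large $B$. Thus $\psi_B<0$. ∎

If $d_0(\bar e)>0$, every positive budget forces positive distortion, although $d_0(\tau)=0$ for small $\tau$. The jammer obtains this by saving its budget for the end.

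## VI. Conclusion

We characterized empirical coordination with perfect feedback against an adaptive adversary, for every continuous objective, under (D) or with a terminal message of vanishing rate. The auxiliary-free constraint of [3] remains exact for convex targets. For general targets, it is replaced by the refinement constraint (2). We have not treated noisy feedback, randomized codes, or codes without a terminal message when (D) fails.

## Appendix

The letter $K$ denotes constants that depend only on the alphabets $\mathcal X,\mathcal U,\mathcal Y$ and on $\mathbb T$. Hats denote types and the information quantities computed from them. We use the standard estimates for type classes [20] and three further facts.

**(F1) Continuity.** If two distributions of $(U,S)$ are at distance at most $\eta\le1$, their values of $H(U|S)$ differ by at most $2\eta\log|\mathcal U|+(1+\eta)h(\eta/(1+\eta))$ [21, Lemma 2]. Hence a perturbation of size $\eta$ changes $I(U;W|S)$ by at most $K\sqrt\eta$, whatever the alphabets of $W$ and $S$.

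**(F2) Concentration.** Consider a block of $\ell$ slots with input type $\hat p$. Let $\bar q(\cdot|x)\in\mathbb T_x$ be the average of the distributions selected in the slots with input $x$, chosen arbitrarily if there are none. Then the type of $(X,U,Y)$ is within $\eta$ of $\hat p\otimes\bar q$, except with probability at most $2Ne^{-\ell\eta^2/(2N^2)}$. This is Azuma's inequality applied to each of the $N$ counts.

**(F3) Covering.** Fix a joint type of $(S,U,W)$ and a sequence $s^\ell$ of the corresponding type. There is a list of $2^{\ell\hat I(U;W|S)+o(\ell)}$ words $w^\ell$ such that every $u^\ell$ with the prescribed type of $(S,U)$ is completed to the full joint type by some word of the list. Indeed, a uniform word of the right conditional type given $s^\ell$ works with probability at least $2^{-\ell\hat I(U;W|S)-o(\ell)}$. Draw the words independently and take a union bound over $u^\ell$. The $o(\ell)$ term is uniform over types.

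### A. Achievability proof of Theorem III.2

We first remove the announcements, then build a code, and finally remove the terminal message.

A *blind strategy* plays as in $\Gamma_B$, with three changes:

- It chooses $p_b$ before seeing $q_b$.
- It may use any finite alphabets, fixed in advance, for the auxiliary variables. The last variable contains $V$ as a component.
- It need not satisfy (2).

The *deficit* of a play is $\max_t\sum_{b=t}^B(R_b-C_b)$.

**Lemma A.1.** Let $\mathcal L$ be a finite set, $\Phi$ a real function of $(x,u,y,l)$, and $\lambda\ge0$. Define

$$F(p,q)=\max_{r(l|x,u,y)}\Big\{\mathbb E\,\Phi+\lambda\big[I(X;Y)-I(U;L|X,Y)\big]\Big\},$$

computed under $p\otimes q\otimes r$. There are $p^*\in\Delta(\mathcal X)$ and $q^*\in\mathbb T$ such that $F(p,q^*)\le F(p^*,q)$ for all $p\in\Delta(\mathcal X)$ and $q\in\mathbb T$.

*Proof.* The function $F$ is continuous, as a maximum of a continuous function over a compact set. The variational formula for mutual information gives

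$$F(p,q)=\lambda I(X;Y)+\sum_xp(x)F_x(q),$$

where

$$F_x(q)=\sup_{r,\nu}\sum_{u,y}q(u,y|x)\Big[\sum_lr(l|x,u,y)\Phi(x,u,y,l)-\lambda D\big(r(\cdot|x,u,y)\,\|\,\nu(\cdot|x,y)\big)\Big]$$

and $\nu$ ranges over kernels of full support. Each $F_x$ is a supremum of linear functions of $q$. Hence $F$ is concave in $p$ and convex in $q$, and the minimax theorem provides a saddle point. ∎

The next lemma steers the real play along a simulated one. The steering rule comes from Blackwell [16], in the form used for control with a guide [22] and for response-based approachability [23]. Here the real play must also reproduce the simulated conditional distributions of the source, and it must pay for this in rate.

**Lemma A.2.** Let $k=\lfloor B^{1/(2N+9)}\rfloor$, and let $\sigma$ be a strategy of the team in $\Gamma_B$. There is a blind strategy such that every play has deficit at most $KB/k$, and has an outcome within $K/k$ of some outcome of $\sigma$.

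*Proof.* Split the stages into $k$ consecutive groups whose sizes differ by at most one. Each size $m$ satisfies $k^{2N+8}\le m\le2B/k$. Partition $[0,1]^N$ into a set $\mathcal L$ of $k^{2N}$ cubes of side $k^{-2}$, and let $[q]$ be the cube containing $q$.

The blind strategy simulates a play of $\Gamma_B$ in which the team follows $\sigma$. Primes refer to that play. To the simulated distribution $Q'_b$ we attach the constant label $L=[q'_b]$.

*Step 1: steering within a group $G$ of size $m$.* At the start of the group, set $\xi=0\in\mathbb R^{\mathcal X\times\mathcal U\times\mathcal Y\times\mathcal L}$ and $\zeta=0\in\mathbb R$. At stage $b$, apply Lemma A.1 with $\Phi=\xi$ and $\lambda=\zeta^+$, and proceed as follows.

- Play $p_b=p^*$.
- Announce $q'_b=q^*$ in the simulation, and let $\sigma$ reply.
- After seeing the real kernel $q_b$, extend $Q_b$ by a label $L$, using a kernel that attains $F(p^*,q_b)$.

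Then add to $\xi$ and $\zeta$ the increments

$$\xi_b=Q'_b(x,u,y,l)-Q_b(x,u,y,l),\qquad\zeta_b=C'_b-C_b+I_b(U;L|X,Y).$$

A constant label is one of the choices in the definition of $F(p'_b,q^*)$. Therefore, before the update,

$$\langle\xi,\xi_b\rangle+\zeta^+\zeta_b\le F(p'_b,q^*)-F(p^*,q_b)\le0.$$

Since $((\zeta+\zeta_b)^+)^2\le(\zeta^++\zeta_b)^2$, the quantity $\|\xi\|_2^2+(\zeta^+)^2$ grows by at most $\|\xi_b\|_2^2+\zeta_b^2\le2+(\log N)^2$. It is at most $Km$ at the end of the group. In particular, $\zeta\le K\sqrt m\le KB/k^2$, that is,

$$\sum_{b\in G}\big[C'_b+I_b(U;L|X,Y)\big]\le\sum_{b\in G}C_b+KB/k^2.\tag{5}$$

Let $P_G$ and $P'_G$ be the averages over $G$ of the real and the simulated distributions of $(X,U,Y,L)$. By the Cauchy–Schwarz inequality,

$$\mathrm{dist}(P_G,P'_G)\le K\sqrt{|\mathcal L|/m}\le Kk^{-4}.\tag{6}$$

*Step 2: copying the refinements.* Extend $P'_G$ to a distribution of $(X,U,Y,L,A,W_1,W_2,\dots)$. Here $A$ is uniform on $G$, and the other variables follow $Q'_a$ given $A=a$. Under this distribution, $L$ is a function of $A$.

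Suppose that each $q'_a$ is replaced by a fixed kernel from its cube. This moves $P'_G$ by at most $Nk^{-2}$, and it makes $(U,Y)$ independent of $A$ given $(X,L)$. By (F1),

$$I_{P'_G}(U;A|X,Y,L)\le K/k.\tag{7}$$

At the last stage of $G$, the blind strategy updates every group $H$ up to and including $G$.

- If $H=G$, the old label is $O=L$ and the new label is $T=(A,(W_b)_{b\in G})$.
- If $H$ precedes $G$, then $O$ consists of all labels already attached to $H$, and $T=(W_b)_{b\in G}$.

Each real $Q_a$ with $a\in H$ is extended by the same kernel $P'_H(t|x,u,y,o)$, defined arbitrarily on null sets. The averages $P_H$ and $P'_H$ are then extended by a common kernel, so (6) remains true for the extended distributions. After the last group they contain $V$. This proves the claim about the outcome.

*Step 3: the rate.* For a fixed kernel, $I(U;T|X,Y,O)$ is concave in the distribution of $(X,U,Y,O)$. With (6) and (F1), this gives

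$$\sum_{a\in H}I_a(U;T|X,Y,O)\le|H|\,I_{P'_H}(U;T|X,Y,O)+K|H|k^{-2}.$$

By the chain rule, the first terms on the right sum over $H$ to

$$m\,I_{P'_G}(U;A|X,Y,L)+\sum_{b\in G}R'_b.$$

By (7), and by (2) for the simulated play, the whole update costs at most $\sum_{b\in G}C'_b+KB/k^2$. Adding the cost of the labels $L$ and using (5), we obtain

$$\sum_{b\in G}R_b\le\sum_{b\in G}C_b+KB/k^2.\tag{8}$$

A tail $\{t,\dots,B\}$ consists of at most $k$ whole groups and part of one group. By (8), the whole groups contribute at most $KB/k$ to the deficit. The partial group contributes at most its total rate, which is at most $m\log|\mathcal X|+KB/k^2\le KB/k$. ∎

The code below uses the list reduction method of Shannon [8] and Ahlswede [9]. Our list also grows whenever a description is added.

**Lemma A.3.** Suppose that a blind strategy always has deficit at most $\Theta\ge0$, and let $\eta>0$. For large $\ell$, there is a code of length $B\ell$, with a terminal message of at most $\ell(\Theta+\log|\mathcal X|+1)$ bits, such that $Q^{B\ell}$ is within $\eta$ of an outcome of the blind strategy. The probability of failure is exponentially small in $\ell$, uniformly over the adversary's strategies.

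*Proof.* Use $B$ blocks of length $\ell$. The encoder runs the blind strategy and attaches label sequences to the blocks. A *record* consists of the input sequences and the label sequences of all past blocks. The encoder maintains a list $\mathcal R_b$ of records that contains the true one. Initially, $\mathcal R_0$ contains only the empty record. Block $b$ has three steps.

*Transmission.* Round $p_b$ to a type $\hat p_b$. By a fixed rule, assign the records of $\mathcal R_{b-1}$ as evenly as possible to the words of that type. Send the word assigned to the true record.

*Reduction.* Keep the records whose word has the true joint type with the received block, and append that word to each of them. Give the blind strategy a kernel $q_b\in\mathbb T$ that minimizes the distance from $p_b\otimes q_b$ to the observed type of $(X,U,Y)$.

*Refinement.* For each $a\le b$, extend the current type of block $a$ by the prescribed kernel. Round the result to a joint type with the same marginal on the existing variables. Apply (F3), with $S$ consisting of $X$, $Y$ and the old labels, and select a new label sequence for the true source block. Extend every surviving record by all choices from its own covering lists. These lists are fixed in advance. They are defined because all surviving records have the same types. The result is $\mathcal R_b$.

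The lists depend only on the channel outputs and on the types used. The terminal message contains those types, which take $o(\ell)$ bits, and the index of the true record in $\mathcal R_B$. The decoder rebuilds the lists and reads $V^{B\ell}$ from that record.

Put $\beta_b=\frac1\ell\log|\mathcal R_b|$. There are $2^{\ell\hat H(X)-o(\ell)}\le|\mathcal X|^\ell$ input words, and at most $2^{\ell\hat H(X|Y)}$ of them survive. With (F3),

$$\beta_b\le\max\{\beta_{b-1},\log|\mathcal X|\}+\hat R_b-\hat C_b+o(1).$$

Iterating gives

$$\beta_B\le\log|\mathcal X|+\max_t\sum_{b\ge t}(\hat R_b-\hat C_b)+o(1).$$

Fix $\eta'>0$. By (F2), outside an exponentially unlikely event, each block type is within $\eta'+o(1)$ of $p_a\otimes q_a$. The extensions use the same kernels up to rounding, so each extended type is within $\eta'+o(1)$ of $Q_a$.

All alphabets are fixed. For small $\eta'<\eta$ and large $\ell$, uniform continuity gives $\beta_B\le\log|\mathcal X|+\Theta+1/2$. The message then fits, and $Q^{B\ell}$ is within $\eta$ of the outcome. If the message does not fit, the encoder sends an arbitrary one. ∎

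*Proof of item 2).* Fix $B$ and $\varepsilon'>0$. By backward induction, the team has a strategy in $\Gamma_B$ that guarantees $\psi_B-\varepsilon'$. Apply Lemma A.2, and then Lemma A.3 with $\eta=1/k$. We obtain codes with a terminal message of rate at most $K/k$ such that

$$\Psi(Q^n)\ge\psi_B-\varepsilon'-\omega(K/k),\tag{9}$$

except with exponentially small probability. Other lengths $n$ are handled by adding a bounded number of idle slots.

Under (D), the message can be sent over the channel. By strict separation, there are $\gamma>0$ and $\chi:\mathcal Y\to[-1,1]$ with $\mathbb E\chi\le-\gamma$ on $\mathbb T_{x_0}$ and $\mathbb E\chi\ge\gamma$ on $\mathbb T_{x_1}$. Send a bit by repeating $x_0$ or $x_1$ in $s$ slots, and decode it by the sign of $\sum\chi(Y_i)$. By Azuma's inequality, the error probability given the past is at most $e^{-s\gamma^2/2}$. Choose $s$ so that this is at most $1/20$.

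Protect the message with a binary code of rate $1/8$ and relative distance $1/4$, which exists by the Gilbert–Varshamov bound. By Azuma's inequality again, the fraction of wrong bits is below $1/8$, except with exponentially small probability. The extra slots form a fraction at most $K/k$ of the total, and the decoder outputs a constant in them. Thus (9) holds without a terminal message, with a larger $K$.

Since $\psi_B\ge\psi^\star$, taking $B$ large and $\varepsilon'$ small proves item 2) in both cases. ∎

*Proof of item 3).* Under (D), (9) and item 1), proved below, give $\psi_B-\varepsilon'-\omega(K/k)\le\psi^\star$. Let $\varepsilon'\to0$ and use $k\ge\frac12B^{1/(2N+9)}$. ∎

### B. Converse proof of Theorem III.2

The adversary reads moves of $\Gamma_B$ from the behavior of the code. The auxiliary variables are quantized posterior beliefs, in the spirit of [24]. Since the adversary reacts to these moves, (2) must hold along the realized sequences. An inequality between expectations would not suffice.

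Choose $B$ and a strategy $\sigma$ of the adversary in $\Gamma_B$ that ensures $\Psi(\bar Q)\le\psi^\star+\varepsilon/2$. Fix a code whose terminal message has rate at most $1/(8B^2)$. Put $\ell=\lfloor n/B\rfloor$, and let $\mathcal I_b$ be the $b$-th block of $\ell$ slots. Merge the remaining outputs, fewer than $B$, into the message. Then $V^{B\ell}$ is a function of $Y^{B\ell}$ and of a variable $M$ with at most $2^{\ell/(8B)+o(\ell)}$ values.

*Step 1: the strategy.* Throughout block $b$, the adversary uses one kernel $q_b$, which is a function of the earlier blocks. The kernel $q_1$ is the first move of $\sigma$.

Suppose that $q_1,\dots,q_b$ have been defined. They determine the distribution $P$ of $(U^{b\ell},Y^{b\ell})$. Let $\kappa=4|\mathcal U|B^2$. For $b<B$ and $i\le b\ell$, set

$$W_{b,i}=\Big(\big\lceil\kappa\,P(U_i=u\mid U^{i-1},Y^{b\ell})\big\rceil\Big)_{u\in\mathcal U}.\tag{10}$$

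On null events we use the uniform conditional distribution. This variable has at most $(\kappa+1)^{|\mathcal U|}$ values, as Definition III.1 allows. For $i>b\ell$, let $W_{b,i}$ be constant. Set $W_{B,i}=V_i$.

Let $\hat Q_a$ be the type of $(X,U,Y,W^b)$ on block $a$. The adversary attributes the following move to the team:

- $p_b$ is the input type of block $b$;
- $r_{a,b}$ is the conditional type of $W_b$ given $(X,U,Y,W^{b-1})$ on block $a$, defined arbitrarily on contexts that do not occur.

If all moves so far are legal, $q_{b+1}$ is the reply of $\sigma$. Otherwise it is a fixed element of $\mathbb T$. This completes the recursive definition.

*Step 2: the types nearly satisfy (2).* Put $\Lambda_0=0$ and $\Lambda_b=\sum_{a\le b}\hat H_a(U|X,Y,W^b)$. Expanding the mutual informations gives

$$\hat R_b-\hat C_b=\big[\Lambda_{b-1}+\hat H_b(U,Y|X)\big]-\big[\Lambda_b+\hat H_b(Y)\big].\tag{11}$$

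We compare both brackets with the likelihood

$$\pi_b=P\big(U^{b\ell},Y_{\mathcal I_b}\mid Y^{(b-1)\ell}\big)=\prod_{i\le(b-1)\ell}P\big(U_i\mid U^{i-1},Y^{(b-1)\ell}\big)\prod_{i\in\mathcal I_b}q_b(U_i,Y_i|X_i).$$

The vector $W_{b-1,i}/(\kappa+|\mathcal U|)$ has total mass at most one. By (10), each factor in the first product is at most $1+|\mathcal U|/\kappa$ times the entry of this vector at $U_i$. Apply Gibbs' inequality on each block, and use

$$\hat H_a(U|W_{b-1})\ge\hat H_a(U|X,Y,W^{b-1}),\qquad(1+|\mathcal U|/\kappa)^{B\ell}\le2^{\ell/(2B)}.$$

For every realization, we obtain

$$\pi_b\le2^{-\ell[\Lambda_{b-1}+\hat H_b(U,Y|X)-1/(2B)]}.\tag{12}$$

For the other direction, let $\theta$ consist of a value of $M$, a type $\theta_0$ on $\mathcal Y$, and conditional types $\theta_a(u|x,y,w^b)$ for $a\le b$. The latter are completed to kernels by a fixed rule. There are at most $2^{\ell/(8B)+o(\ell)}$ such parameters. Define

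$$\mu_\theta=\prod_{i\in\mathcal I_b}\theta_0(y_i)\ \prod_{a\le b}\ \prod_{i\in\mathcal I_a}\theta_a(u_i|x_i,y_i,w_{1,i},\dots,w_{b,i}).$$

Here $x_i$ and $w_{1,i},\dots,w_{b,i}$ are computed from $u^{i-1}$, $y^{b\ell}$ and the message value in $\theta$. They do not depend on $u_i$ or on later source symbols. Fix $y^{(b-1)\ell}$, sum over $u_{b\ell},\dots,u_1$ in that order, and then sum over $y_{\mathcal I_b}$. The total is one.

It follows that $\mathbb E[\mu_\theta/\pi_b]\le1$. By Markov's inequality and a union bound,

$$\mu_\theta\le2^{\ell/(4B)}\pi_b\quad\text{for all }\theta\text{ and }b,\tag{13}$$

except with probability at most $2^{-\ell/(8B)+o(\ell)}$. For the realized message and types, $\mu_\theta=2^{-\ell[\Lambda_b+\hat H_b(Y)]}$. Equations (11)–(13) then give

$$\hat R_b-\hat C_b\le\frac3{4B}\quad\text{for all }b.\tag{14}$$

*Step 3: the play is legal.* Fix $\eta>0$. By (F2), the type of $(X,U,Y)$ on each block $a$ is within $\eta$ of $p_a\otimes q_a$, except with exponentially small probability. The distributions $\hat Q_a$ and $Q_a$ extend these two by the same kernels, so they are also within $\eta$.

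Choose $\eta$ so small that replacing every $\hat Q_a$ by $Q_a$ changes the left side of (14) by at most $1/(4B)$. Then every move satisfies (2). The adversary has therefore followed $\sigma$ throughout, and $\Psi(\bar Q)\le\psi^\star+\varepsilon/2$.

Finally, $Q^n$ is within $\eta+B/n$ of $\bar Q$. For small $\eta$ and large $n$, this gives $\Psi(Q^n)\le\psi^\star+\varepsilon$. None of the bounds depends on the code, so item 1) holds for a small enough $c>0$. ∎

### C. Proof of Theorem III.3

Let $\psi^\circ$ be the right side of (4). At stage $b$, the team can answer $q_b$ with a maximizer of $\Psi$ on the nonempty compact set $\mathcal A(q_b)$. It stores the corresponding action in $W_b$, which is legal by (1). At the last stage, it copies the stored actions into $V$ at no cost. Quasi-concavity gives $\Psi(\bar Q)\ge\psi^\circ$. Hence $\psi_B\ge\psi^\circ$ for all $B$.

Conversely, let the adversary always announce the same $q$. The function

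$$J=I(X;Y)-I(U;V|X,Y)=H(Y)+H(U|X,Y,V)-H(U,Y|X)$$

is concave on the distributions with kernel $q$, because the last entropy is linear there. Summing (2) over $b$ and using the chain rule gives $\sum_aJ(Q_a)\ge-1$. Hence $J(\bar Q)\ge-1/B$.

Letting $B\to\infty$, compactness yields $\psi^\star\le\max_{\mathcal A(q)}\Psi$. Taking the infimum over $q$ proves (4). Item 2) follows from (4) and Theorem III.2, applied to the concave function $-\mathrm{dist}(\cdot,\mathcal C)$. ∎
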